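# Distributed Voltage Control with Storage and Delayed Communication: Tight Worst-Case Sizing on Linearized Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voltage controller must decide which battery to drain before it knows which one will be needed later. We determine how much extra storage this requires on radial networks with $N$ buses, linearized power flow and lossless batteries. The loads are arbitrary, except that a planner who knew them in advance could keep a relative voltage margin $\epsilon$ using batteries of duration $T$.

We give a distributed algorithm that uses only local measurements and messages between neighbors, with end-to-end delay at most $T$. Given batteries $O(\log N/\epsilon)$ times larger than the planner's, it meets the power, energy and voltage limits *at every iteration*, provided that the loads obey an explicit ramp bound. Without that bound, a variant meets the voltage limits on average over every sufficiently long window.

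We then prove that the best worst-case storage factor of *any* controller with exact $H$-step forecasts is $\Theta\big(\log N/(\epsilon(1+H/T))\big)$, whenever $\epsilon(1+H/T)$ lies between $2^{2-\lfloor N/2\rfloor}$ and $1/800$. For small margins in this range and sufficiently large $T$, the lower bound persists under the ramp bound. The distributed algorithm is then optimal up to a constant factor.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$, $\mathcal B$, $\mathcal C_i$ | Number of buses, buses with storage, children of bus $i$ |
| $u=(p,q)$, $v$ | Controlled injections, squared voltage magnitudes |
| $c$, $b$ | Voltages without control, net energy delivered |
| $M$, $\epsilon$ | Bound on the voltage change due to control, margin relative to $M$ |
| $T$, $\kappa$ | The planner's storage duration, the controller's storage factor |
| $H$, $\tau$, $\nu$ | Forecast horizon, end-to-end delay, ramp rate |
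| $[a]_+$ | $\max\{a,0\}$ |

## I. Introduction

### A. Motivation

Magnússon, Qu and Li [1] showed that active and reactive power can be coordinated for voltage control through delayed messages between neighboring buses. Their algorithm, DIST-OPT, converges to the optimal injections when the loads are constant and the power flow is linearized. They close by asking for an extension to devices with dynamics.

The basic such device is an energy store. It makes the problem different in kind, because an action that is optimal now can make a later load impossible to serve. Convergence is therefore no longer the relevant guarantee. Suppose that a planning study, run with perfect knowledge of the loads, finds a set of batteries sufficient. How much larger must they be for a feedback controller to keep the voltages feasible? How much do forecasts help, and what is lost by using only delayed communication between neighbors?

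### B. Related Work

Distributed feedback controllers for static voltage problems are developed in [1]–[3]. Online optimal power flow methods track a moving optimizer [4]. Safe gradient flows address transient voltage limits by solving a network-wide program at each step [5]. These results do not treat energy limits.

Lyapunov methods for networked storage bound the long-run cost under stochastic assumptions [6], also with voltage constraints [7]. Feedback optimization of batteries for voltage control is studied in [8].

Two works are closest to our question. Li, Shetty, Poolla and Varaiya [9] define the *price of causality* for resources that must jointly follow an uncertain power signal, and compute it for a class of battery fleets without a network. The recent paper [10] considers voltage limits. It shows that a causal policy can match perfect foresight for one battery under one-sided stress, and that this fails in general. We know of no published result that determines the extra storage needed under voltage constraints.

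Several of our tools come from elsewhere. The message passing is that of [1]. Exponential potentials are used in balancing games [11], queue control [12] and multiplicative weights methods [13]. Comparisons with a noncausal schedule on arbitrary inputs appear in adversarial scheduling [14]–[16], and [14], [16] also give lower bounds. As in [11], our adversary offers a choice between two actions that a weight vector values equally.

### C. Main Contributions

The results concern lossless storage and, unless stated otherwise, linearized radial networks. They assume that a planner can serve the loads with margin $\epsilon$.

Theorem 1 gives a distributed algorithm with storage factor $O(\log N/\epsilon)$, for delays $\tau\le T$. It holds all limits at every iteration for loads whose relative ramp rate is at most a constant times $\epsilon^3/(\tau\log(NT/\tau))$. No condition number enters. Even without storage, this gives feasibility at all times under moving loads, where [1] gives feasibility in the limit under constant loads.

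Theorem 2 is a matching lower bound, in the range given in the abstract, for all controllers, including centralized and randomized ones. Theorem 3 attains it for every forecast horizon in that range. Thus forecasts shorter than the storage duration save at most a constant factor in the worst case. Proposition 1 states what carries over to nonlinear power flow.

## II. System Model and Problem Formulation

### A. System Model: Radial Networks with Storage

The network is a tree with substation $0$ and buses $1,\dots,N$. Line $e$ has resistance $r_e>0$ and reactance $x_e\ge0$. Let $R_{ij}$ and $X_{ij}$ be twice the total resistance and reactance shared by the paths from $0$ to $i$ and to $j$. Both matrices are symmetric and entrywise nonnegative. The linearized branch flow model [17] is

$$v(t)=Au(t)+c(t),\qquad Au=Rp+Xq,\qquad t=0,1,\dots \tag{1}$$

The vector $c(t)$ collects the substation voltage and all uncontrolled consumption and generation. We call the sequence $c$ the *load*. Since $R$ is invertible, every vector $c(t)$ arises from some uncontrolled injections.

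Bus $i$ chooses $u_i=(p_i,q_i)$ in a compact convex set $\mathcal U_i$ with
$$0\in\mathcal U_i\subseteq[-\bar p_i,\bar p_i]\times[-\bar q_i,\bar q_i].$$
For a storage bus $i\in\mathcal B$ we also assume $\bar p_i>0$ and $(\pm\bar p_i,0)\in\mathcal U_i$. This allows box limits and apparent power limits. Let $\mathcal U=\prod_i\mathcal U_i$.

The system starts with $u(0)=0$ and with each battery half full. Battery $i$ has delivered the net energy $b_i(t)=\sum_{k=1}^tp_i(k)$ by time $t$. Put

$$M=\max_i\sum_j(R_{ij}\bar p_j+X_{ij}\bar q_j)>0,$$

so that $\|Au\|_\infty\le M$ on $\mathcal U$. The cost is $C(u)=\sum_iC_i(u_i)$, with each $C_i$ continuous and convex. Its range is $\Gamma=\max_{\mathcal U}C-\min_{\mathcal U}C$.

### B. Voltage Control with Energy Limits

**Definition 1.** Let $\epsilon\in(0,1]$ and let $T\ge1$ be an integer. A load is *$(\epsilon,T)$-serviceable* if there is a sequence $u^\star(t)\in\mathcal U$ with $u^\star(0)=0$ such that, for all $t\ge0$ and $i\in\mathcal B$,

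$$\underline v+\epsilon M\le Au^\star(t)+c(t)\le\bar v-\epsilon M,\qquad |b_i^\star(t)|\le T\bar p_i .$$

We call $u^\star$ a *plan*. The load has *ramp rate* $\nu\in(0,\infty]$ if $\|c(t)-c(t-1)\|_\infty\le\nu M$ for all $t\ge1$.

The margin is a quantitative form of the Slater condition in [1]. A plan may depend on the entire future.

**Definition 2.** A trajectory is *$\kappa$-safe* if, for all $t$ and $i\in\mathcal B$,

$$u(t)\in\mathcal U,\qquad \underline v\le v(t)\le\bar v,\qquad |b_i(t)|\le\kappa T\bar p_i .$$

A *controller with horizon* $H\ge0$ chooses $u(t)$ from the network data and $c(0),\dots,c(t+H)$. For a given network, take the infimum of those $\kappa$ for which some such controller is $\kappa$-safe on all $(\epsilon,T)$-serviceable loads. Let $\kappa^\star(N,\epsilon,T,H)$ be the supremum of this value over networks with $N$ buses.

### C. Distributed Control

Our algorithm has less information than a controller with horizon zero. It never observes $c$, and each bus acts before measuring its voltage. As in [1], a bus uses the last message it holds from each neighbor, which is at most $\tau_{\max}$ iterations old. We write $\tau=d(\tau_{\max}+1)$, where $d$ is the diameter of the tree.

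## III. Algorithm and Main Results

### A. Algorithm

The parameters are $\gamma,\eta>0$, a filter constant $\rho\in(0,1]$ and a cost weight $w\ge0$. Let $\mathbf r_i=(R_{ii},X_{ii})$. The variables $z_i$ and $\beta_i$ lie in $\mathbb R^2$. A tilde marks a received message, so that $\tilde\alpha_i(t)=\alpha_i(t')$ for some $t'\in[t-\tau_{\max},t]$, and likewise for $\beta_i$.

---

**DIST-STORE: Distributed Voltage Control with Storage**

**STEP 1 (Initialization).** Bus $i$ measures $v_i(0)$. The variables $\bar h_i,\underline h_i,\lambda_i,s_i,z_i$ and all messages are zero at times $t\le1$. Set $t=1$.

**STEP 2 (Local Control).** Bus $i$ computes a target

$$\hat u_i(t)\in\arg\min_{u_i\in\mathcal U_i}\Big\{wC_i(u_i)+\sinh(\eta s_i(t))\frac{p_i}{\bar p_i}-\frac{z_i(t)^{\mathsf T}u_i}{M}\Big\},$$

omitting the middle term if $i\notin\mathcal B$. It injects
$$u_i(t)=(1-\rho)u_i(t-1)+\rho\hat u_i(t).$$
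If $i\in\mathcal B$, it sets $s_i(t+1)=s_i(t)+\hat p_i(t)/(T\bar p_i)$.

**STEP 3 (Local Measurement).** Bus $i$ measures $v_i(t)$ and computes

$$\hat v_i(t)=v_i(t-1)+\frac{v_i(t)-v_i(t-1)}{\rho},$$

$$\bar g_i(t)=\max\Big\{\frac{\hat v_i(t)-\bar v_i}{M}+\frac\epsilon4,\,-3\Big\},\qquad \underline g_i(t)=\max\Big\{\frac{\underline v_i-\hat v_i(t)}{M}+\frac\epsilon4,\,-3\Big\},$$

$$\bar h_i(t+1)=[\bar h_i(t)+\gamma\bar g_i(t)]_+,\qquad \underline h_i(t+1)=[\underline h_i(t)+\gamma\underline g_i(t)]_+ .$$

Its voltage price is $\lambda_i(t+1)=e^{\underline h_i(t+1)}-e^{\bar h_i(t+1)}$.

**STEP 4 (Communication).** Bus $i$ sends its parent
$$\alpha_i(t+1)=\lambda_i(t+1)+\sum_{k\in\mathcal C_i}\tilde\alpha_k(t),$$
and sends each child $j$
$$\beta_j(t+1)=\tilde\beta_i(t)+\mathbf r_i\Big(\lambda_i(t+1)+\sum_{k\in\mathcal C_i\setminus\{j\}}\tilde\alpha_k(t)\Big).$$
Children of the substation use $\tilde\beta_i=0$.

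**STEP 5 (Local Computation).** Bus $i$ sets
$$z_i(t+1)=\tilde\beta_i(t+1)+\mathbf r_i\Big(\lambda_i(t+1)+\sum_{k\in\mathcal C_i}\tilde\alpha_k(t+1)\Big).$$
Increase $t$ and return to STEP 2.

---

Steps 4 and 5 are taken from DIST-OPT, so three numbers cross each line per iteration.

### B. Main Results

**Theorem 1.** Assume model (1), $\tau\le T$ and an $(\epsilon,T)$-serviceable load. Run DIST-STORE with $\gamma=\epsilon/(200\tau)$ and $\eta=\epsilon/80$. Define

$$K=N+\frac{2w\Gamma}{\epsilon},\qquad \kappa=1+\frac{80}{\epsilon}\ln(30K),\qquad W=\frac{200\tau}{\epsilon}\ln\frac{12KT}{\tau}.$$

(a) If $\rho=\epsilon/(4W)$ and the load has ramp rate $\nu\le\epsilon^2/(16W)$, then the trajectory is $\kappa$-safe.

(b) If $\rho=1$, then for any ramp rate the power and energy limits of Definition 2 hold at all times. The mean of $v(t)$ over any interval of at least $4W/\epsilon$ iterations $t\ge1$ lies in $[\underline v,\bar v]$.

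(c) In both cases, if $w>0$, then every plan $u^\star$ satisfies

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\big[C(u(t))-C(u^\star(t))\big]\le\frac{\epsilon\Gamma}{6}+\frac{\epsilon N}{2w}.$$

*Proof.* See Appendix A. ∎

The choice $w=0$ gives $\kappa=O(\log N/\epsilon)$. For $\Gamma>0$, the choice $w=N/\Gamma$ gives $\kappa=O(\log(N/\epsilon)/\epsilon)$ and an average cost within $\epsilon\Gamma$ of every plan. If there is no storage, one may take $T=\tau$.

The next theorem shows that the factor $\log N/\epsilon$ is unavoidable.

**Theorem 2.** For every $N\ge22$ there is a radial network with $N$ buses and depth two that has the following property under model (1). Suppose that

$$\zeta:=\epsilon\Big(1+\frac HT\Big)+\frac{2}{\nu T}+2^{2-\lfloor N/2\rfloor}\le\frac1{400}.$$

Let a possibly randomized controller with horizon $H$ be almost surely $\kappa$-safe on every $(\epsilon,T)$-serviceable load with ramp rate $\nu$. Then

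$$\kappa\ge\frac{\ln(N/2)}{5120\,\zeta}.$$

*Proof.* See Appendix D. ∎

**Theorem 3.** For every network under model (1) and every $H\ge0$, some centralized controller with horizon $H$ is $\kappa$-safe on all $(\epsilon,T)$-serviceable loads, with

$$\kappa=5+\frac{320\ln(6N)}{\epsilon(1+H/T)}.$$

If $\epsilon(H+1)\ge4T$, then $\kappa=2$ suffices.

*Proof.* See Appendix E. ∎

Taking $\nu=\infty$ in Theorem 2 gives the sizing law.

**Corollary 1.** Under model (1), if $2^{2-\lfloor N/2\rfloor}\le\epsilon(1+H/T)\le1/800$, then

$$\kappa^\star(N,\epsilon,T,H)=\Theta\left(\frac{\log N}{\epsilon\,(1+H/T)}\right),$$

with absolute constants.

Theorems 1 and 2 can also be compared on the same class of loads. Take $w=0$, $H=0$, $\nu=\epsilon^2/(16W)$ and $2^{2-\lfloor N/2\rfloor}\le\epsilon\le1/1200$. Since $W$ grows only logarithmically in $T$, we have $T\ge32W/\epsilon^3$ for all large $T$, and then $\zeta\le3\epsilon$. In this regime, a central operator who observes every load instantly needs the same order of storage as DIST-STORE in the worst case.

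### C. Extension to Nonlinear Power Flow

Write a nonlinear model as $v(t)=Au(t)+c_t(u(t))$, with $c_t$ continuous. The AC model has this form when its operating solution exists and is continuous throughout $\mathcal U$. Define serviceability using $c_t(u^\star(t))$, and require the ramp bound for each fixed $u$. Say that the model has *nonlinearity* $\chi$ if

$$\|c_t((1-a)u+au')-c_t(u)\|_\infty\le a\chi M$$

for all $t$, all $u,u'\in\mathcal U$ and all $a\in[0,1]$.

**Proposition 1.**

(i) If $\chi\le\epsilon/16$, Theorem 1 holds with the ramp bound in part (a) halved.

(ii) For any $\chi$, Theorem 3 holds with $2\epsilon/(2+\chi)$ in place of $\epsilon$ in its bounds. The controller is given the maps $c_t$ over its horizon and may have to solve nonconvex programs.

(iii) Theorem 2 with $\nu=\infty$ holds for the AC model, with $3\epsilon$ in place of $\epsilon$ in $\zeta$, on a resistive network with a sufficiently narrow voltage band.

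*Proof.* See Appendix F. ∎

## IV. Algorithm Intuition

The messages give each bus a delayed version of the marginal value of its injections. The following is essentially Lemma 2 of [1]. Appendix B gives a proof.

**Lemma 1.** For all $i$ and $t$ there are delays $\tau_{ij}(t)\in[0,\tau]$ with
$$z_i(t)=\sum_j(R_{ij},X_{ij})\,\lambda_j(t-\tau_{ij}(t)).$$

Hence STEP 2 nearly minimizes a network-wide priced objective. In particular, it does almost as well as the action that follows an unknown plan with weight $1-\theta$ and moves every battery toward half charge with weight $\theta$. The margin leaves room for $\theta$ of order $\epsilon$. This restoring force absorbs the errors caused by delays and by not knowing the plan's state of charge.

The filter turns average feasibility into feasibility at every iteration. The true voltage is a running average of $\hat v$, and $\hat v$ is approximately the voltage that the target $\hat u$ would have produced.

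For the lower bound, consider a hub that feeds many leaves. An undervoltage at a set $S$ of leaves can be corrected by the hub battery or by the batteries in $S$. After the controller has chosen, the load reveals which batteries may recharge. The planner always chooses correctly, while the controller is left with an error. There are exponentially many sets $S$, and we select them so that these errors accumulate.

## V. Conclusion

For lossless storage on linearized radial networks, and within the range of Corollary 1, the product of the best worst-case storage factor, the margin and $1+H/T$ has order $\log N$. For ramp-limited loads and storage that is slow relative to the delay, communication between neighbors attains this order without forecasts.

The constants are conservative, and we have not tested the algorithm numerically. Particular feeders may need far less storage than the worst case. Conversion losses and individual charging deadlines are outside our model.

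## Appendix A. Safety: Proof of Theorem 1

Steps 2 and 3 give $\hat v(t)=A\hat u(t)+\hat c(t)$, where
$$\hat c(t)=c(t)+(\rho^{-1}-1)(c(t)-c(t-1)).$$
In both cases (a) and (b), therefore,

$$\|\hat c(t)-c(t)\|_\infty\le\epsilon M/4. \tag{2}$$

Fix a plan $u^\star$ and let $\theta=\epsilon/6$. For $i\in\mathcal B$ put

$$\omega_i(t)=s_i(t)-(1-\theta)\frac{b_i^\star(t-1)}{T\bar p_i},$$

so that $|\omega_i-s_i|\le1$. Let $u_i^\circ=(-\operatorname{sign}(s_i)\bar p_i,0)$ for $i\in\mathcal B$, and $u_i^\circ=0$ otherwise. Define the comparison action

$$u^\theta(t)=(1-\theta)u^\star(t)+\theta u^\circ(t)\in\mathcal U. \tag{3}$$

With $\phi(h)=e^h-h$, set

$$\Phi=\frac1\gamma\sum_i\big[\phi(\bar h_i)+\phi(\underline h_i)\big]+\frac T\eta\sum_{i\in\mathcal B}\cosh(\eta\omega_i),$$

$$V_h=\sum_i\big(e^{\bar h_i}+e^{\underline h_i}\big),\qquad V_s=\sum_{i\in\mathcal B}\cosh(\eta s_i),\qquad V=V_h+V_s .$$

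The proof rests on the following lemma, proved in Appendix C.

**Lemma 2.** If (2) holds, then for all $t\ge1$,
$$\Phi(t+1)-\Phi(t)+w\big[C(\hat u(t))-C(u^\theta(t))\big]\le-\frac{\epsilon}{12}V(t)+\frac{\epsilon N}{2}.$$

**Proof of Theorem 1.** We have $\tau\le T$, $\phi(h)\le e^h$ for $h\ge0$, and $\cosh(\eta\omega_i)\le e^\eta\cosh(\eta s_i)$. Hence $\Phi\le200TV/\epsilon$, and Lemma 2 gives

$$\Phi(t+1)\le\Big(1-\frac{\epsilon^2}{2400T}\Big)\Phi(t)+\frac{\epsilon K}{2}.$$

Since $\Phi(1)\le480TN/\epsilon$, induction yields $\Phi(t)\le1200TK/\epsilon$.

Every term of $\Phi$ is positive, so $\cosh(\eta\omega_i)\le15K$ and $\phi(\bar h_i),\phi(\underline h_i)\le6KT/\tau$. Using $e^h\le2\phi(h)$, we obtain

$$|s_i(t)|\le\kappa,\qquad \bar h_i(t),\ \underline h_i(t)\le\gamma W. \tag{4}$$

*Power and energy.* Convexity gives $u(t)\in\mathcal U$. Summing the filter equation gives
$$b_i(t)=(1-\rho)b_i(t-1)+\rho T\bar p_is_i(t+1).$$
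By (4) and induction, $|b_i(t)|\le\kappa T\bar p_i$.

*Voltage in case (a).* Let $a(t)=(v_i(t)-\bar v_i)/M+\epsilon/4$. Since $v_i(t)=(1-\rho)v_i(t-1)+\rho\hat v_i(t)$,
$$a(t)\le(1-\rho)a(t-1)+\rho\bar g_i(t).$$
We claim that $a(t)\le\rho\bar h_i(t+1)/\gamma$. This holds at $t=0$ because $u(0)=u^\star(0)$. If it holds at $t-1$, then $\bar h_i(t)\ge0$ gives
$$a(t)\le\frac\rho\gamma\big(\bar h_i(t)+\gamma\bar g_i(t)\big)\le\frac\rho\gamma\bar h_i(t+1).$$
By (4), $a(t)\le\rho W=\epsilon/4$, which means $v_i(t)\le\bar v_i$. The lower limit is symmetric.

*Voltage in case (b).* Here $a(t)\le\bar g_i(t)\le(\bar h_i(t+1)-\bar h_i(t))/\gamma$. The sum of $a(t)$ over any interval is thus at most $W$. Over at least $4W/\epsilon$ iterations its mean is at most $\epsilon/4$, as required. The lower limit is again symmetric.

*Cost.* Convexity gives $C(u^\theta)\le C(u^\star)+\theta\Gamma$. It also gives $C(u(t))\le(1-\rho)C(u(t-1))+\rho C(\hat u(t))$, and hence
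$$\sum_{t=1}^nC(u(t))\le\sum_{t=1}^nC(\hat u(t))+\Gamma/\rho.$$
Sum Lemma 2 over $t\le n$, use $\Phi,V\ge0$, and divide by $wn$. Part (c) follows. ∎

## Appendix B. Proof of Lemma 1

Let $\mathcal D_i$ consist of $i$ and its descendants. By induction from the leaves, $\alpha_i$ is a sum containing exactly one past value of $\lambda_j$ for each $j\in\mathcal D_i$.

We claim that $\beta_i$ is the sum over $j\notin\mathcal D_i$ of $(R_{ij},X_{ij})$ times one past value of $\lambda_j$. For a child of the substation, all these coefficients vanish. Otherwise let $k$ be the parent of $i$. Then $(R_{ij},X_{ij})$ equals $\mathbf r_k$ for $j\in\mathcal D_k\setminus\mathcal D_i$, and equals $(R_{kj},X_{kj})$ for $j\notin\mathcal D_k$. The claim follows from STEP 4 by induction from the root.

Finally, $(R_{ij},X_{ij})=\mathbf r_i$ for $j\in\mathcal D_i$, so STEP 5 gives the stated sum. Each value travels along the path from $j$ to $i$, and each line adds at most $\tau_{\max}+1$ to its age. ∎

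## Appendix C. Proof of Lemma 2

All quantities are evaluated at time $t$, and $\Delta$ denotes the increment to $t+1$. Let $y=A\hat u/M$. For $i\in\mathcal B$ let $x_i=\hat p_i/\bar p_i$ and $\pi_i=\sinh(\eta s_i)$. Define $y^\star,x^\star$ and $y^\theta,x^\theta$ in the same way from $u^\star$ and $u^\theta$. Write $\Phi_h$ and $\Phi_s$ for the two parts of $\Phi$.

*Voltage terms.* Definition 1, inequality (2) and $|y_i-y_i^\star|\le2$ give

$$\bar g_i\le y_i-y_i^\star-\frac\epsilon2,\qquad \underline g_i\le y_i^\star-y_i-\frac\epsilon2,\qquad |\bar g_i|,|\underline g_i|\le3 .$$

The function $\phi$ is minimized at $0$, and $e^a\le1+a+a^2$ for $|a|\le1$. Thus for $|g|\le3$,
$$\phi([h+\gamma g]_+)-\phi(h)\le\gamma(e^h-1)g+9\gamma^2e^h.$$
Summing, and using $\epsilon/2=3\theta$,

$$\Delta\Phi_h\le-\lambda^{\mathsf T}(y-y^\star)-3\theta(V_h-2N)+9\gamma V_h. \tag{5}$$

*Storage terms.* The addition formula for $\sinh$ gives

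$$|\sinh(a+a')-\sinh a|\le(e^{|a'|}-1)\cosh a. \tag{6}$$

We have $T\Delta\omega_i=x_i-(1-\theta)x_i^\star\in[-2,2]$. Every point between $\omega_i(t)$ and $\omega_i(t+1)$ is therefore within $3$ of $s_i(t)$. The mean value theorem and (6) yield

$$\Delta\Phi_s\le\pi^{\mathsf T}\big(x-(1-\theta)x^\star\big)+2(e^{3\eta}-1)V_s. \tag{7}$$

*Effect of the delays.* Each $h$ variable changes by at most $3\gamma$ per iteration. Thus for $0\le k\le\tau$,
$$|\lambda_j(t-k)-\lambda_j(t)|\le(e^{3\gamma\tau}-1)\big(e^{\bar h_j}+e^{\underline h_j}\big).$$
By symmetry, $\sum_i(R_{ij}\bar p_i+X_{ij}\bar q_i)\le M$ for each $j$. Lemma 1 then shows that for every $u\in\mathcal U$,
$$\frac1M\Big|\sum_iz_i^{\mathsf T}u_i-\lambda^{\mathsf T}Au\Big|\le(e^{3\gamma\tau}-1)V_h .$$
Comparing the minimizer in STEP 2 with $u^\theta$ gives

$$wC(\hat u)+\pi^{\mathsf T}x-\lambda^{\mathsf T}y\le wC(u^\theta)+\pi^{\mathsf T}x^\theta-\lambda^{\mathsf T}y^\theta+2(e^{3\gamma\tau}-1)V_h. \tag{8}$$

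*The comparison action.* We have $\|y^\theta-y^\star\|_\infty\le2\theta$, $\|\lambda\|_1\le V_h-2N$ and $|\sinh|\ge\cosh-1$. Therefore

$$-\lambda^{\mathsf T}(y^\theta-y^\star)\le2\theta(V_h-2N),\qquad \pi^{\mathsf T}\big(x^\theta-(1-\theta)x^\star\big)=-\theta\|\pi\|_1\le-\theta(V_s-N). \tag{9}$$

Combining (5) and (7)–(9), the left side of the lemma is at most

$$-\theta V+3\theta N+\big[9\gamma+2(e^{3\gamma\tau}-1)\big]V_h+2(e^{3\eta}-1)V_s .$$

Since $e^a-1\le1.05a$ on $[0,0.04]$, the last two coefficients are at most $15.3\epsilon/200$ and $6.3\epsilon/80$. Both are below $\theta/2=\epsilon/12$. ∎

## Appendix D. Lower Bound: Proof of Theorem 2

We construct a random serviceable load, together with random weights on the batteries. Unless $\kappa$ is large, the expected weighted energy deficit grows without bound.

### 1) The network

Use the same voltage limits at all buses, and let $M=(\bar v-\underline v)/2$. Bus 1 is a hub, and the other $n=N-1$ buses are leaves attached to it. The line from the substation to the hub has resistance $M/(8n)$, and each other line has resistance $M/8$. Every bus has storage and no reactive power, with $\bar p_1=2n$ and $\bar p_\ell=1$ at each leaf $\ell$.

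Put $f=(p_1+\sum_\ell p_\ell)/n$, so that $|f|\le3$. Then

$$v_1=c_1+\frac M4f,\qquad v_\ell=c_\ell+\frac M4(f+p_\ell), \tag{10}$$

which agrees with the definition of $M$ in Section II.

We describe actions by the coordinates $(f,(p_\ell)_\ell)$. An action with all coordinates in $[-1,1]$ belongs to $\mathcal U$. If all coordinates of a cumulative action lie in $[-T,T]$, the planner's energy limits hold.

### 2) Two load patterns

For a set $S$ of leaves, the pattern *Choice*$(S)$ has $c_\ell=\underline v+\epsilon M$ on $S$, and $c_i=(\underline v+\bar v)/2$ at all other buses. For $\sigma=\pm1$, let $a^\sigma$ be the action

$$f=\sigma,\qquad p_\ell=-\sigma\quad(\ell\in S),\qquad p_\ell=-1\quad(\ell\notin S).$$

By (10) and $\epsilon\le1/2$, both actions serve *Choice*$(S)$ with margin $\epsilon M$.

For an action $a$ with coordinates in $[-1,1]$, the pattern *Hold*$(a)$ is the vector $c$ for which $a$ produces $v_1=\bar v-\epsilon M$ and $v_\ell=\underline v+\epsilon M$ at every leaf.

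A *round* with parameters $(S,\sigma)$ consists of three phases:

1. $T$ steps of *Choice*$(S)$;
2. $H$ steps of *Hold*$(0)$;
3. $T$ steps of *Hold*$(-a^\sigma)$.

Let $c^0$ be any succession of rounds starting at $t=1$, with $c^0(t)=(\underline v+\bar v)/2$ for $t\le0$. Playing $a^\sigma$, $0$ and $-a^\sigma$ in the three phases is a plan, so $c^0$ is serviceable.

### 3) The ramp bound

Let $L=1+\lfloor2/\nu\rfloor$. We present the controller with the moving average
$$c(t)=\frac1L\sum_{j=0}^{L-1}c^0(t-j).$$
The same average of the plan shows that $c$ is serviceable. Each coordinate of $c^0$ stays in an interval of length $2M$, so $c$ has ramp rate $2/L\le\nu$.

Over any time interval, the sum of $c_i^0(t)-c_i^0(t-j)$ telescopes and has absolute value at most $2Mj$. The sum of $c_i^0-c_i$ therefore has absolute value at most $(L-1)M\le2M/\nu$.

In a given round, let $F$ be the sum of the controller's actions in phase 1, and let $G$ be their sum in phases 2 and 3. Put
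$$D=G+Ta^\sigma,\qquad \zeta_0=\epsilon(1+H/T)+2/(\nu T).$$
Summing the voltage limits over these two intervals and using (10), a safe controller satisfies

$$F_f+F_\ell\ge-4T\zeta_0\quad(\ell\in S), \tag{11}$$

$$D_f\le4T\zeta_0,\qquad D_f+D_\ell\ge-4T\zeta_0\quad(\text{all leaves }\ell). \tag{12}$$

### 4) Random weights

Let $n_1=\lceil N/2\rceil$ and $\delta=320\zeta<1$. Consider the following Markov chain on $[1,n_1]$. From $m$, form $m'=m(1\pm\delta)$ with a fair sign, and let the next state $m^+$ be the projection of $m'$ onto $[1,n_1]$.

Both transition maps are continuous on a compact interval. The chain therefore has an invariant distribution, by the Krylov–Bogolyubov theorem. Let $\bar m\ge1$ be its mean. The following estimate produces the factor $\log N$.

**Claim.** In stationarity, $\mathbb E|m^+-m'|\le2\delta^2\bar m/\ln n_1$.

*Proof.* Since $\mathbb Em^+=\mathbb Em'=\bar m$, the upward and downward corrections have equal means. Thus $\mathbb E|m^+-m'|=2\,\mathbb E[m'-n_1]_+$.

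Let $\psi(m)=m\ln m-m$. Its derivative is $\ln m$, so
$$\psi(m^+)\le\psi(m')-[m'-n_1]_+\ln n_1.$$
Also, by $\ln(1+a)\le a$,
$$\mathbb E\psi(m')-\mathbb E\psi(m)=\frac{\bar m}{2}\big[(1+\delta)\ln(1+\delta)+(1-\delta)\ln(1-\delta)\big]\le\delta^2\bar m .$$
The claim follows from $\mathbb E\psi(m^+)=\mathbb E\psi(m)$. ∎

Choose a set $\mathcal W$ of $n_1$ leaves, and give them independent weights $m_\ell$ with the invariant distribution. Write $m(S)=\sum_{\ell\in S}m_\ell$, and put
$$\Sigma=m(\mathcal W),\qquad \mu=\mathbb E\Sigma=n_1\bar m,\qquad Z=4\mu.$$

There remain $k+1$ leaves, where $k=\lfloor N/2\rfloor-2$. Give them the fixed weights
$$Z2^{-1},\ Z2^{-2},\ \dots,\ Z2^{-k},\ Z2^{-k}.$$
These sum to $Z$, and their subset sums include every multiple of $Z2^{-k}$ in $[0,Z]$.

In each round, draw fresh independent fair signs $\sigma$ and $\xi_\ell$, $\ell\in\mathcal W$. Let $S\cap\mathcal W=\{\ell:\xi_\ell=1\}$ if $\Sigma\le Z$, and let it be empty otherwise. Complete $S$ with leaves of fixed weight, by a rule that does not use $\sigma$, so that

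$$0\le Z-m(S)\le Z2^{-k}. \tag{13}$$

Play the round $(S,\sigma)$. Then set $m_\ell'=m_\ell(1+\delta\sigma\xi_\ell)$ on $\mathcal W$, and project to obtain the next weights $m_\ell^+$. The other weights stay fixed. The products $\sigma\xi_\ell$ are independent fair signs, so the weights on $\mathcal W$ remain independent and stationary.

Since $m_\ell\le n_1\le\mu$ on $\mathcal W$, we have $\mathbb E\Sigma^2\le\mu^2+n_1\mu\le2\mu^2$. Hence

$$\mathbb E\,m(S\cap\mathcal W)=\tfrac12\mathbb E\big[\Sigma\,\mathbf 1_{\Sigma\le Z}\big]\ge\tfrac12\Big(\mu-\frac{\mathbb E\Sigma^2}{Z}\Big)\ge\frac\mu4. \tag{14}$$

### 5) Growth of the weighted deficit

For a vector $a$ in action coordinates, write
$$\langle m,a\rangle=Za_f+\sum_\ell m_\ell a_\ell.$$
Let $Y$ be the controller's cumulative action before the round, and let $Y^+=Y+F+G$. Safety gives $|Y_\ell|\le\kappa T$ and $|Y_f|\le3\kappa T$, and the same bounds for $Y^+$. Thus $\langle m,Y\rangle$ is bounded uniformly over all rounds.

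During phase 1, the forecast does not reach phase 3. Therefore $\sigma$ is independent of $(m,\xi,S,Y,F)$, and

$$\mathbb E\langle m',Y+F\rangle=\mathbb E\langle m,Y\rangle+\mathbb E\langle m,F\rangle. \tag{15}$$

Let $S^c$ be the set of leaves outside $S$. By (11), (13) and the power limits,

$$\begin{aligned}\langle m,F\rangle&=\sum_{\ell\in S}m_\ell(F_f+F_\ell)+(Z-m(S))F_f+\sum_{\ell\in S^c}m_\ell F_\ell\\&\ge-4T\zeta_0Z-3TZ2^{-k}-Tm(S^c).\end{aligned} \tag{16}$$

The weights $m'$ are positive and sum to $Z+\Sigma'$, where $\Sigma'=m'(\mathcal W)$ has mean $\mu$. By (12),

$$\langle m',D\rangle=\sum_\ell m_\ell'(D_f+D_\ell)-\Sigma'D_f\ge-4T\zeta_0(Z+2\Sigma'). \tag{17}$$

Next, $\langle m',-a^\sigma\rangle=-\sigma Z+\sigma m'(S)+m'(S^c)$. Averaging over $\sigma$, and using $\xi_\ell=1$ on $S\cap\mathcal W$, gives

$$\mathbb E\langle m',-Ta^\sigma\rangle=T\,\mathbb E\big[\delta\,m(S\cap\mathcal W)+m(S^c)\big]. \tag{18}$$

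Combine (15)–(18), using $G=D-Ta^\sigma$. The terms in $m(S^c)$ cancel. With (14), $Z=4\mu$ and $\zeta=\zeta_0+2^{-k}$, we obtain

$$\mathbb E\langle m',Y^+\rangle-\mathbb E\langle m,Y\rangle\ge T\mu\Big(\frac\delta4-40\zeta_0-12\cdot2^{-k}\Big)\ge T\mu\Big(\frac\delta4-40\zeta\Big).$$

Replacing $m'$ by $m^+$ changes the first term by at most $\kappa T\sum_\ell\mathbb E|m_\ell^+-m_\ell'|$. By the Claim,

$$\mathbb E\langle m^+,Y^+\rangle-\mathbb E\langle m,Y\rangle\ge T\mu\Big(\frac\delta4-40\zeta-\frac{2\kappa\delta^2}{\ln n_1}\Big).$$

The right side is the same in every round. Since $\mathbb E\langle m,Y\rangle$ is bounded, it cannot be positive. Substituting $\delta=320\zeta$ gives $\kappa\ge\ln n_1/(5120\zeta)$. ∎

## Appendix E. Forecasts: Proof of Theorem 3

Divide the times $t\ge1$ into blocks of length $J=H+1$. At the first step of a block, the controller knows the load throughout that block. Fix a plan and let $\theta=\epsilon/2$. For any $u^\circ\in\mathcal U$, the action $(1-\theta)u^\star(t)+\theta u^\circ$ changes the plan's voltages by at most $2\theta M$. It therefore meets the voltage limits. Below, $\Delta$ denotes the increment over one block.

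*Case $\epsilon J\ge4T$.* The controller chooses any block schedule that meets the power and voltage limits, keeps $|b_i|\le2T\bar p_i$, and ends with $b=0$.

To see that one exists, let $u_i^\circ=(-(1-\theta)\Delta b_i^\star/(\theta J),\,0)$ on $\mathcal B$, and zero elsewhere. This lies in $\mathcal U$ because $\theta J\ge2T$. Under the resulting action, $b_i$ is $1-\theta$ times the difference between $b_i^\star$ and its linear interpolation over the block. It has the required properties.

*Case $\epsilon J<4T$.* Put

$$s_i=\frac{b_i}{T\bar p_i},\qquad \omega_i=s_i-(1-\theta)\frac{b_i^\star}{T\bar p_i},$$

$$\delta=\frac{\theta J}{T}<2,\qquad a=\min\Big\{\frac JT,4\Big\},\qquad \eta=\frac{\delta}{32a}\le\frac1{64}.$$

Consider the block schedules that meet the power and voltage limits and keep each $s_i$ within $a$ of its value at the start of the block. Among these, the controller minimizes $\sum_{i\in\mathcal B}\sinh(\eta s_i)\Delta s_i$. Here and below, $s_i$ and $V_s=\sum_{i\in\mathcal B}\cosh(\eta s_i)$ are evaluated at the start of the block.

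The schedule (3), with $u^\circ$ frozen at the start of the block, moves each $s_i$ by at most $\min\{J/T,2+\delta\}\le a$. It is thus a candidate, and the minimizer satisfies
$$\sum_{i\in\mathcal B}\sinh(\eta s_i)\Delta\omega_i\le-\delta(V_s-N).$$

Let $\Psi=\sum_{i\in\mathcal B}\cosh(\eta\omega_i)$. Since $|\Delta\omega_i|\le\min\{2a,6\}$, the mean value theorem and (6) give

$$\frac{\Delta\Psi}{\eta}\le-\delta(V_s-N)+2a(e^{7\eta}-1)V_s\le-\frac\delta2V_s+\delta N,$$

where we used $e^{7\eta}-1\le8\eta$. As $\Psi\le e^\eta V_s$ and initially $\Psi\le N$, induction gives $\Psi\le2e^\eta N\le3N$ at all block boundaries.

Therefore $|s_i|\le5+\ln(6N)/\eta$ at all times. Finally,
$$\frac1\eta=\frac{64}{\epsilon\max\{1,J/(4T)\}}\le\frac{320}{\epsilon(1+H/T)}.$$
∎

## Appendix F. Proof of Proposition 1

(i) Write $u^-=u(t-1)$. Then $\hat v(t)=A\hat u(t)+\hat c(t)$, with

$$\hat c(t)=c_t(u^-)+(\rho^{-1}-1)\big[c_t(u^-)-c_{t-1}(u^-)\big]+\rho^{-1}\big[c_t(u(t))-c_t(u^-)\big].$$

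The first term is within $\chi M$ of $c_t(u^\star(t))$. The second has norm at most $\epsilon M/8$, and the third has norm at most $\chi M$. So (2) holds with $c_t(u^\star(t))$ in place of $c(t)$. Appendices A and C use the power flow model only through this inequality.

(ii) Moving from $u^\star(t)$ to $(1-\theta)u^\star(t)+\theta u^\circ$ changes the voltages by at most $\theta(2+\chi)M$. Take $\theta=\epsilon/(2+\chi)$ in Appendix E. That proof does not use convexity of the voltage constraints, and its minima exist by continuity and compactness.

(iii) In Appendix D, take zero reactances, substation voltage $1$ and limits $1\pm M$. Build the load patterns with margin $2\epsilon$. They correspond to finitely many uncontrolled injection vectors $R^{-1}(c-\mathbf 1)$, none of which depends on $M$.

All resistances are $O(M)$. Apply the implicit function theorem to the branch flow equations [17] at zero resistance. For small $M$, the AC solution exists and its voltages differ from (10) by $O(M^2)$, uniformly over these patterns and over $\mathcal U$. Choose $M$ so that this error is at most $\epsilon M$.

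The plans then have margin $\epsilon$ under the AC model. A trajectory that is safe under the AC model exceeds the limits in (10) by at most $\epsilon M$. Hence (11) and (12) hold with $3\epsilon$ in place of $\epsilon$, and the rest of Appendix D is unchanged. ∎
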